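\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Alphabet Size in the Guessing Formula for Infinity-R\'{e}nyi Divergence with Applications to Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kurri, Kosut and Sankar expressed the R\'{e}nyi divergence of order infinity as the largest log-ratio of two expected guessing gains, over all randomized functions $U$ of the data. The value does not depend on the gain function $g$. We ask how many values $U$ must take. Fix two distinct distributions on a finite alphabet, with finite divergence, and a concave nondecreasing gain. We show that the error caused by allowing only $k$ values is the Legendre transform $\max_t\{g(t)-kt\}$, up to constant factors in its value and in $k$. The error therefore determines such a gain up to bounded factors. It vanishes for some $k$ exactly when $g'(0)<\infty$, and we find the least such $k$. When $g'(0)=\infty$ and $g$ is regularly varying at zero, we find the sharp constant. For every gain satisfying the hypotheses of the formula, concave or not, we determine the $k$-valued supremum to within one bit. This ties opportunistic leakage about $k$-valued secrets to random coding and gives its rate for memoryless sources.
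\end{abstract}

\section{Introduction}
Among the R\'{e}nyi divergences~\cite{Renyi,VanH}, the one of order infinity, $D_\infty(P_X\|Q_X)=\log\max_x P_X(x)/Q_X(x)$, plays a special role in privacy. Maximal realizable leakage~\cite{Issa} and pointwise maximal leakage~\cite{Saeidian} are instances of it. Kurri, Kosut and Sankar~\cite{KKS} showed that it governs a whole class of guessing adversaries:
\begin{align}\label{eq:KKS}
D_\infty(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{\sup_{P_{\hat U}}\mathbb{E}_{U\sim P_U}[g(P_{\hat U}(U))]}{\sup_{P_{\hat U}}\mathbb{E}_{U\sim Q_U}[g(P_{\hat U}(U))]}.
\end{align}
Here $P_U$ and $Q_U$ are the images of $P_X$ and $Q_X$ under $P_{U|X}$. The gain $g$ is any bounded, nonnegative, nonzero function on $[0,1]$ that vanishes and is continuous at $0$.

The auxiliary variable in \eqref{eq:KKS} comes with no cardinality bound. For $g(t)=t$, the shattering construction of Issa \emph{et al.}~\cite{Issa} reaches the supremum on a finite alphabet. The proof for general $g$ keeps one letter intact and splits each of the others into a growing number of pieces. For a concave gain and $k$ letters in all, its estimates bound the error by $O(g(1/k))$. Later work evaluated maximal $g$-leakage for concave gains with finite positive slope at zero~\cite{KSK}, enlarged the class of adversaries~\cite{Zarrabian}, and restricted the test functions in other variational formulas for $D_\infty$~\cite{Birrell}. We know of no study of how \eqref{eq:KKS} depends on the alphabet of $U$. Yet $U$ models the secret that an adversary is after, and a secret of $\ell$ bits has only $2^\ell$ values.

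This paper asks what is lost in \eqref{eq:KKS} when $U$ takes $k$ values. The gain function, which has no effect on the limit, turns out to set the speed of convergence. Let $\delta_k$ be the loss. For $P_X\ne Q_X$ with finite divergence and concave nondecreasing $g$, we prove that, for large $k$,
\begin{align}\label{eq:intro}
c\,\varphi(Ck)\le\delta_k\le C\varphi(ck),\quad
\varphi(s)=\max_{0\le t\le1}\{g(t)-st\},
\end{align}
where $c,C>0$ do not depend on $k$ (Theorem~\ref{thm:main}). The same theorem gives the exact number of letters needed to attain the supremum, which is finite if and only if $g'(0)<\infty$. Theorem~\ref{thm:sharp} identifies the constant in \eqref{eq:intro} when $g'(0)=\infty$ and $g$ is regularly varying at zero. For the gain $t^{(\alpha-1)/\alpha}$ of $\alpha$-leakage~\cite{Liao}, $1<\alpha<\infty$, the error is asymptotic to an explicit multiple of $k^{-(\alpha-1)}$, whereas the earlier estimate gives $O(k^{-(\alpha-1)/\alpha})$. Without concavity \eqref{eq:intro} can fail. For all the gains allowed in \eqref{eq:KKS}, Theorem~\ref{thm:sample} gives a coarser answer that is uniform in the distributions.

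We then turn to the opportunistic and realizable leakages of~\cite{KKS,KSK}, restricted to $k$-valued secrets. For $\alpha$-leakage we find the first correction to the known closed forms (Corollary~\ref{cor:leak}). For general gains we show that the opportunistic leakage is within one bit of a random coding quantity, and that its rate for memoryless sources involves the Sibson mutual informations of all orders from $1$ to $\infty$ (Theorem~\ref{thm:leak}).

\section{The Variational Formula on $k$ Letters}
All alphabets are finite and logarithms are natural. Scaling $g$ does not affect \eqref{eq:KKS}, so we normalize it.

\begin{definition}[The $k$-letter formula]
A gain $g:[0,1]\to[0,1]$ is \emph{admissible} if $g(0)=0$, $g$ is continuous at $0$, and $\sup g=1$. For $w\in[0,\infty)^k$, let
\begin{align}
G(w)=\sup_{t}\sum_{u=1}^k w_u\,g(t_u),
\end{align}
where $t$ ranges over probability vectors on the $k$ letters. Define
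\begin{align}\label{eq:Dk}
D_{g,k}(P_X\|Q_X)=\sup_{P_{U|X}:\,|\mathcal U|=k}\log\frac{G(P_U)}{G(Q_U)}
\end{align}
and $\delta_k=D_\infty(P_X\|Q_X)-D_{g,k}(P_X\|Q_X)$.
\end{definition}

Throughout, $P_X\ll Q_X$, and we discard the letters with $Q_X(x)=0$. The supremum in \eqref{eq:Dk} is attained, because $G$ is continuous and positive on the simplex for $k\ge2$. Put $\lambda=e^{D_\infty(P_X\|Q_X)}$ and
\begin{align*}
r(x)=\frac{P_X(x)}{\lambda Q_X(x)},\quad A=\{x:r(x)=1\},\quad a=Q_X(A).
\end{align*}
The distributions enter our first two theorems through $\eta=1-1/\lambda$, $b_\infty=(1-a)/a$, and
\begin{align}\label{eq:b}
b_\alpha=\frac1a\sum_{x\notin A}Q_X(x)\bigl(1-r(x)^\alpha\bigr)^{1/\alpha},\quad 1\le\alpha<\infty.
\end{align}
These numbers are positive when $P_X\ne Q_X$.

By a \emph{concave gain} we mean an admissible gain that is concave and nondecreasing. It is continuous and satisfies $g(t)\ge t$. We write $g'$ for its left derivative and set $g'(0)=\lim_{t\downarrow0}g(t)/t$. The function $\varphi$ in \eqref{eq:intro} is convex and nonincreasing on $[0,\infty)$ and tends to $0$. Moreover, $\varphi(s)=0$ if and only if $s\ge g'(0)$.

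\begin{definition}[Price of guessing probability]
For a concave gain, $w\in[0,\infty)^j$ and $c\ge0$, let
\begin{align*}
G_c(w)=\max\Bigl\{\sum_u w_ug(t_u):t\in[0,1]^j,\ \sum_ut_u\le c\Bigr\}.
\end{align*}
The \emph{price} $\tau(w)$ is the left derivative of $c\mapsto G_c(w)$ at $c=1$.
\end{definition}

The price is the rate at which a guesser loses gain by diverting probability to other letters. Since $G_c(w)$ is concave and nondecreasing in $c$, with $G_0=0$ and $G_1=G$, we have $0\le\tau(w)\le G(w)$. Both $G$ and $\tau$ are homogeneous of degree one. The uniform distribution on $j$ letters has price $g'(1/j)/j$, which is positive for large $j$. Let $\mathcal W$ be the set of all probability vectors of finite length with positive price, and let $|w|$ denote the length of $w$.

\begin{theorem}[Error and cardinality]\label{thm:main}
Let $g$ be a concave gain and $P_X\ne Q_X$. For every $w\in\mathcal W$ and $k>|w|$,
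\begin{align}\label{eq:main}
\eta\,\varphi\Bigl(\frac k\eta\Bigr)\le\delta_k\le\frac{b_\infty}{G(w)}\,\varphi\Bigl(\frac{\tau(w)(k-|w|)}{b_\infty}\Bigr).
\end{align}
Furthermore, $\delta_k=0$ if and only if $g'(0)<\infty$ and
\begin{align}\label{eq:card}
k\ge\min_{w\in\mathcal W}\left(|w|+\left\lceil\frac{g'(0)\,b_\infty}{\tau(w)}\right\rceil\right).
\end{align}
\end{theorem}

Section~\ref{pf:main} contains the proof. The minimum in \eqref{eq:card} is $\lceil1/a\rceil$ for $g(t)=t$ and $2+\lceil4b_\infty\rceil$ for $g(t)=2t-t^2$ (Appendix~\ref{app:examples}). It is always at least $1/a$, so no concave gain admits a cardinality bound in terms of $|\mathcal X|$ alone.

Inverting the Legendre transform shows that the error for a single pair of distributions identifies a concave gain up to bounded factors. The proof is in Section~\ref{pf:inverse}.

\begin{corollary}\label{cor:inverse}
Fix $P_X\ne Q_X$, and let $\delta_k(g)$ and $\delta_k(h)$ be the errors for two concave gains. There is a positive integer $C$ with $\delta_{Ck}(g)\le C\delta_k(h)$ for all large $k$ if and only if $g(t)=O(h(t))$ as $t\downarrow0$.
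\end{corollary}

\begin{remark}\label{rem:nonconcave}
Concavity cannot be dropped. For $\rho,\nu\in(0,1)$, the increasing gain $g(t)=\frac12(t^\rho+1-(1-t)^\nu)$ is asymptotic to $t^\rho/2$ at zero. Nevertheless, for $P_X\ne Q_X$, the error vanishes for large $k$ if $\nu\le\rho$, and has exact order $k^{-\rho\nu/(\nu-\rho)}$ if $\nu>\rho$ (Appendix~\ref{app:nonconcave}).
\end{remark}

We next find the constants. Recall that $g$ is regularly varying at zero with index $\rho$ if $g(ct)/g(t)\to c^\rho$ as $t\downarrow0$, for every $c>0$. For a concave gain, $\rho\in[0,1]$.

\begin{theorem}[Sharp asymptotics]\label{thm:sharp}
Let $P_X\ne Q_X$, and let $g$ be a concave gain with $g'(0)=\infty$ that is regularly varying at zero with index $\rho$. If $\rho<1$ and $\alpha=1/(1-\rho)$, then
\begin{align}\label{eq:sharp}
\lim_{k\to\infty}\frac{\delta_k}{\varphi(k)}=\frac{b_\alpha^\alpha}{\sigma_g},\quad
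\sigma_g=\sup_{w\in\mathcal W}G(w)\tau(w)^{\alpha-1}.
\end{align}
If $\rho=1$, then
\begin{align}\label{eq:sharp1}
\delta_k=\varphi\Bigl((1+o(1))\frac{\sigma_gk}{b_\infty}\Bigr),\quad
\sigma_g=\sup_{w\in\mathcal W}\tau(w).
\end{align}
\end{theorem}

The proof is in Section~\ref{pf:sharp}. The channels that approach \eqref{eq:sharp} spread $A$ over a few letters according to $w$. Each $x\notin A$ receives a number of letters proportional to its term in \eqref{eq:b}. This allocation comes from H\"older's inequality, as the optimal point density does in high-resolution quantization~\cite{GrayN}.

It can be best to split the set $A$ itself. For $g(t)=t\log(e/t)$, the supremum in \eqref{eq:sharp1} is attained by the uniform distribution on three letters, and
\begin{align}\label{eq:three}
\delta_k=3^{-(1+o(1))k/(3b_\infty)}
\end{align}
(Appendix~\ref{app:examples}). For $g_\alpha(t)=t^\rho$ with $\rho=(\alpha-1)/\alpha$, on the other hand, H\"older's inequality gives $G_c(w)=c^\rho\|w\|_\alpha$ for $c\le1$. Hence a point mass is best and $\sigma_g=\rho^{\alpha-1}$. Since $\varphi(k)=(\rho/k)^{\alpha-1}/\alpha$, we get a quantitative form of \cite[Corollary~1]{KKS}.

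\begin{corollary}\label{cor:alpha}
For $\alpha\in(1,\infty)$, as $k\to\infty$,
\begin{multline}
\max_{P_{U|X}:\,|\mathcal U|=k}\log\frac{\|P_U\|_\alpha}{\|Q_U\|_\alpha}\\
=D_\infty(P_X\|Q_X)-\frac{b_\alpha^\alpha+o(1)}{\alpha\,k^{\alpha-1}}.
\end{multline}
\end{corollary}

The last result of this section needs neither concavity nor monotonicity. Let
\begin{align}
\gamma_k=G(1/k,\dots,1/k),\qquad M_k=\lfloor1/\gamma_k\rfloor.
\end{align}
For a concave gain, $\gamma_k=g(1/k)$ by Jensen's inequality. Restricting $U$ to $k$ values amounts to replacing the maximum over $\mathcal X$ in $D_\infty$ by a maximum over $M_k$ samples.

\begin{theorem}[A uniform estimate]\label{thm:sample}
Let $g$ be admissible, let $k\ge2$, and let $X_1,X_2,\dots$ be i.i.d.\ with law $Q_X$. Then
\begin{align}
\left|D_{g,k}(P_X\|Q_X)-\log\mathbb E\max_{i\le M_k}\frac{P_X(X_i)}{Q_X(X_i)}\right|\le\log2.
\end{align}
\end{theorem}

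This is proved in Section~\ref{pf:sample}.

\section{Applications to Information Leakage Measures}
Let $P_{XY}$ have marginals of full support, and write $W=P_{Y|X}$. The Sibson mutual information~\cite{Sibson} of order $s\in(1,\infty)$ is
\begin{align*}
I_s^{\mathrm S}(X;Y)=\frac{s}{s-1}\log\sum_y\Bigl(\sum_xP_X(x)W(y|x)^s\Bigr)^{1/s}.
\end{align*}
It is nondecreasing in $s$, with limits $I_1^{\mathrm S}=I(X;Y)$ and $I_\infty^{\mathrm S}=\log\sum_y\max_xW(y|x)$.

\begin{definition}[Leakage about $k$-valued secrets]
For an admissible gain $g$, the opportunistic and realizable leakages about $k$-valued secrets are
\begin{align}
\tilde{\mathcal L}_{g,k}(X\to Y)&=\log\sum_yP_Y(y)\,e^{D_{g,k}(P_{X|Y=y}\|P_X)},\label{eq:opp}\\
\mathcal L^{\mathrm r}_{g,k}(X\to Y)&=\max_yD_{g,k}(P_{X|Y=y}\|P_X).\label{eq:real}
\end{align}
\end{definition}

These are the leakages of~\cite{KSK} with the constraint $|\mathcal U|=k$ added. The $\alpha$-leakages of~\cite{KKS} correspond to $g=g_\alpha$ and carry an extra factor $\alpha/(\alpha-1)$. Without the constraint, \eqref{eq:opp} equals $I_\infty^{\mathrm S}(X;Y)$ and \eqref{eq:real} equals $D_\infty(P_{XY}\|P_X\times P_Y)$ \cite{KKS,KSK}. Substituting Corollary~\ref{cor:alpha} for each of the finitely many $y$ gives the next term.

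\begin{corollary}\label{cor:leak}
Let $\alpha\in(1,\infty)$, and let $b_{\alpha,y}$ be the number \eqref{eq:b} for the pair $(P_{X|Y=y},P_X)$. Let $\mu$ be the distribution proportional to $\max_xW(y|x)$, and let $\mathcal Y^*$ be the set of maximizers of $D_\infty(P_{X|Y=y}\|P_X)$. As $k\to\infty$,
\begin{align*}
\tilde{\mathcal L}_{g_\alpha,k}&=I_\infty^{\mathrm S}(X;Y)-\frac{\sum_y\mu(y)b_{\alpha,y}^\alpha+o(1)}{\alpha k^{\alpha-1}},\\
\mathcal L^{\mathrm r}_{g_\alpha,k}&=D_\infty(P_{XY}\|P_X\times P_Y)-\frac{\min_{y\in\mathcal Y^*}b_{\alpha,y}^\alpha+o(1)}{\alpha k^{\alpha-1}}.
\end{align*}
\end{corollary}

For long blocks of data we use Theorem~\ref{thm:sample}, whose error does not grow with the alphabet of $X$. Let $P_{\mathrm c}(M)$ be the average probability of correct maximum likelihood decoding over $W$ for a code of $M$ words drawn independently from $P_X$.

\begin{theorem}[Opportunistic leakage and random coding]\label{thm:leak}
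For every admissible gain and every $k\ge2$,
\begin{align}\label{eq:code}
\bigl|\tilde{\mathcal L}_{g,k}(X\to Y)-\log\bigl(M_kP_{\mathrm c}(M_k)\bigr)\bigr|\le\log2.
\end{align}
If $(X^n,Y^n)$ is i.i.d.\ with law $P_{XY}$, and $k_n\ge2$ satisfies $\frac1n\log M_{k_n}\to R<\infty$, then
\begin{multline}\label{eq:rate}
\lim_{n\to\infty}\frac1n\tilde{\mathcal L}_{g,k_n}(X^n\to Y^n)\\
=\min_{0\le\theta\le1}\bigl\{\theta R+(1-\theta)I^{\mathrm S}_{1/\theta}(X;Y)\bigr\}.
\end{multline}
\end{theorem}

The proof is in Section~\ref{pf:leak}. As an example, take $g=g_\alpha$ and secrets of $nS$ nats, so that $R=(\alpha-1)S/\alpha$. In the normalization of~\cite{KKS}, the leakage rate equals the full rate $S$ of the secret if and only if $S\le\frac{\alpha}{\alpha-1}I(X;Y)$, and it never exceeds $S$. So the divergence of the unconstrained leakage as $\alpha\downarrow1$, observed in~\cite{KKS}, requires secrets of unbounded rate.

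\section{Proofs}
Given a channel $P_{U|X}$, we write $q=Q_U$ and $p=P_U/\lambda$. Then $0\le p\le q$, $\sum_u(q_u-p_u)=\eta$, and
\begin{align}
\delta_k=\min_{P_{U|X}:\,|\mathcal U|=k}\log\frac{G(q)}{G(p)}.
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
For $s,\tau\ge0$, let
\begin{align}\label{eq:F}
F_\tau(s)=\max_{0\le t\le1}\{sg(t)-\tau t\}=s\,\varphi(\tau/s),
\end{align}
where the last expression is read as $0$ when $s=0$. The following lemma is Lagrange duality. Part (a) is the analogue of Amemiya's formula for an Orlicz norm (see~\cite{KR}).

\begin{lemma}\label{lem:dual}
Let $g$ be a concave gain and $w\in[0,\infty)^j$.
\begin{itemize}
\item[(a)] $G(w)\le\tau+\sum_uF_\tau(w_u)$ for all $\tau\ge0$, with equality for $\tau=\tau(w)$.
\item[(b)] If a probability vector $t$ attains $G(w)$, then each $t_u$ attains $F_{\tau(w)}(w_u)$ in \eqref{eq:F}.
\item[(c)] If $t$ is a probability vector and each $t_u$ attains $F_\tau(w_u)$, then $\tau\le\tau(w)$.
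\end{itemize}
\end{lemma}
\begin{proof}
The definitions give
\begin{align}\label{eq:weak}
G_c(w)\le\tau c+\sum_uF_\tau(w_u).
\end{align}
By concavity in $c$, every $t\in[0,1]^j$ satisfies
\begin{align*}
\sum_uw_ug(t_u)\le G(w)+\tau(w)\Bigl(\sum_ut_u-1\Bigr).
\end{align*}
Maximizing over each $t_u$ yields $\tau(w)+\sum_uF_{\tau(w)}(w_u)\le G(w)$, which proves (a). For (b), compare (a) term by term with $G(w)=\tau(w)+\sum_u(w_ug(t_u)-\tau(w)t_u)$. Under the hypothesis of (c), equality holds in \eqref{eq:weak} at $c=1$. Hence $G_c(w)\le G(w)-\tau(1-c)$, and we let $c\uparrow1$.
\end{proof}

We start with the lower bound in \eqref{eq:main}. Take an optimal channel and put $\tau=\tau(q)$, so that $\tau\le G(q)\le1$. Then
\begin{align}
G(q)\,\delta_k&\ge G(q)-G(p)\label{eq:key0}\\
&\ge\sum_u\bigl(F_\tau(q_u)-F_\tau(p_u)\bigr)\label{eq:key1}\\
&\ge\sum_{u:\,q_u>p_u}(q_u-p_u)\,\varphi(\tau/q_u)\label{eq:key2}\\
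&\ge\eta\,\varphi(\tau k/\eta).\label{eq:key3}
\end{align}
Here \eqref{eq:key0} uses $\log z\ge1-1/z$, and \eqref{eq:key1} uses Lemma~\ref{lem:dual}(a). Inequality \eqref{eq:key2} holds term by term because $\varphi$ is nonincreasing. For \eqref{eq:key3}, apply Jensen's inequality with weights $(q_u-p_u)/\eta$ and use $\sum_u(q_u-p_u)/q_u\le k$. The lower bound follows from $\tau\le G(q)\le1$.

For the upper bound, let $j=|w|$. If $X\in A$, draw $U$ from $w$. Otherwise draw it uniformly from the remaining $k-j$ letters. Lemma~\ref{lem:dual}(a) with $\tau=\tau(aw)=a\tau(w)$ gives
\begin{align*}
G(q)\le aG(w)+(1-a)\,\varphi\Bigl(\frac{a\tau(w)(k-j)}{1-a}\Bigr),
\end{align*}
while $G(p)\ge aG(w)$. Now use $\log(1+z)\le z$. This also shows that \eqref{eq:card} implies $\delta_k=0$.

Conversely, suppose $\delta_k=0$, and again take an optimal channel with $\tau=\tau(q)$. Let $J=\{u:p_u=q_u\}$. No $x\notin A$ is ever mapped into $J$, so $m=\sum_{u\in J}q_u\le a$. By \eqref{eq:key2}, $\varphi(\tau/q_u)=0$ for every $u\notin J$. Thus $g'(0)<\infty$, $\tau>0$, and $q_u\le\tau/g'(0)$ for these letters. Summing over them,
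\begin{align}\label{eq:count}
1-a\le(k-|J|)\,\tau/g'(0).
\end{align}
Let $t$ attain $G(p)$. Since $G(p)=G(q)$ and $p\le q$, it also attains $G(q)$, and $g(t_u)=0$ for $u\notin J$. So $t$ is supported on $J$. By Lemma~\ref{lem:dual}(b) and (c), the restriction $q_J$ has price at least $\tau$. In particular $m>0$, and $w=q_J/m$ belongs to $\mathcal W$ and satisfies $\tau\le a\tau(w)$. Substituting in \eqref{eq:count} gives $k-|w|\ge g'(0)b_\infty/\tau(w)$, which proves \eqref{eq:card}.

\subsection{Proof of Corollary~\ref{cor:inverse}}\label{pf:inverse}
Let $\varphi_g,\varphi_h$ be the two transforms. Both are nonincreasing, so by \eqref{eq:main} the stated comparison of errors holds if and only if there are $C',s_0>0$ with
\begin{align}\label{eq:phicomp}
\varphi_g(C's)\le C'\varphi_h(s)\quad\text{for all }s\ge s_0.
\end{align}
If $g=O(h)$ at zero, then $g\le C'h$ on $[0,1]$ for some $C'$, and \eqref{eq:phicomp} follows. Conversely, assume \eqref{eq:phicomp}, fix $t\in(0,1)$, and take $s=\max\{s_0,h'(t)\}$. Since $\varphi_h(h'(t))=h(t)-th'(t)$ and $t\le h(t)$,
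\begin{align*}
g(t)&\le\varphi_g(C's)+C'st\le C'\bigl(\varphi_h(s)+st\bigr)\\
&\le C'\bigl(h(t)+s_0t\bigr)\le C'(1+s_0)h(t).
\end{align*}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}
We set $\alpha=\infty$ when $\rho=1$, and put $r_*=\max_{x\notin A}r(x)<1$. As $g'(0)=\infty$, the function $\varphi$ is positive and strictly decreasing. We need a standard property of conjugates of regularly varying functions (cf.~\cite{BGT}), whose short proof we include.

\begin{lemma}\label{lem:rv}
For $c>0$, $\varphi(cs)/\varphi(s)\to c^{1-\alpha}$ as $s\to\infty$. For $\alpha=\infty$ the limit is $0$ if $c>1$ and $\infty$ if $c<1$.
\end{lemma}
\begin{proof}
Let $t=t(s)$ attain $\varphi(s)$. Then $0<t\le1/s$, and $g(zt)-g(t)\le(z-1)st$ whenever $0<z\le1/t$. Divide by $g(t)$, let $s\to\infty$, and then let $z\to1$ from each side. This gives $st/g(t)\to\rho$. Wherever $\varphi$ is differentiable, $\varphi'(s)=-t$, so
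\begin{align*}
-\frac{s\varphi'(s)}{\varphi(s)}=\frac{st}{g(t)-st}\longrightarrow\frac{\rho}{1-\rho}=\alpha-1.
\end{align*}
Integrating against $ds/s$ between $s$ and $cs$ proves the claim.
\end{proof}

\emph{Upper bound.} If $\alpha=\infty$, then \eqref{eq:main} and Lemma~\ref{lem:rv} give $\delta_k\le\varphi(ck)$ for large $k$, whenever $0<c<\sigma_g/b_\infty$.

Suppose $\alpha<\infty$. Fix $w\in\mathcal W$ and a positive probability vector $(\theta_x)_{x\notin A}$. If $X\in A$, draw $U$ from $w$. If $X=x\notin A$, draw $U$ uniformly from a separate block of $k_x$ letters, where $\sum_xk_x=k-|w|$ and $k_x/k\to\theta_x$. Let $\mathcal B$ be the union of these blocks and $\tau=a\tau(w)$. By Lemma~\ref{lem:dual}(a),
\begin{align}\label{eq:upq}
G(q)\le aG(w)+\sum_{u\in\mathcal B}F_\tau(q_u).
\end{align}
Fix $\tau'>\tau$, and for $u\in\mathcal B$ let $t_u$ attain $F_{\tau'}(p_u)$. Then $\tau't_u\le p_ug(t_u)$. This shows first that $t_u=O(1/k)$ uniformly, and then that $\epsilon=\sum_{\mathcal B}t_u\le\max_{\mathcal B}g(t_u)/\tau'\to0$. By the definition of the price, $G_{1-\epsilon}(aw)\ge aG(w)-\tau'\epsilon$ for large $k$. Therefore
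\begin{align}
G(p)&\ge G_{1-\epsilon}(aw)+\sum_{u\in\mathcal B}p_ug(t_u)\nonumber\\
&\ge aG(w)+\sum_{u\in\mathcal B}F_{\tau'}(p_u).\label{eq:lowp}
\end{align}
By Lemma~\ref{lem:rv}, a block of total weight $m$ satisfies
\begin{align*}
k_xF_\tau(m/k_x)/\varphi(k)\to m^\alpha(\tau\theta_x)^{1-\alpha},
\end{align*}
and likewise for $\tau'$. Insert \eqref{eq:upq} and \eqref{eq:lowp} into $\delta_k\le(G(q)-G(p))/G(p)$, let $k\to\infty$, and then let $\tau'\downarrow\tau$. We obtain
\begin{align*}
\limsup_{k\to\infty}\frac{\delta_k}{\varphi(k)}\le\frac{\sum_{x\notin A}\theta_x^{1-\alpha}Q_X(x)^\alpha(1-r(x)^\alpha)}{a^\alpha G(w)\tau(w)^{\alpha-1}}.
\end{align*}
With $\theta_x\propto Q_X(x)(1-r(x)^\alpha)^{1/\alpha}$, the numerator is $(ab_\alpha)^\alpha$. Optimizing over $w$ gives the upper bound in \eqref{eq:sharp}.

\emph{Lower bound for $\alpha=1$.} From now on we use an optimal channel for each $k$. Let $v_u=\sum_{x\in A}Q_X(x)P_{U|X}(u|x)$. Then $p\le(1-r_*)v+r_*q$, so $G(p)\le(1-r_*)a+r_*G(q)$. Also $G(q)-G(p)\le\delta_k\to0$ by \eqref{eq:key0} and \eqref{eq:main}. Hence $G(q)\le a+o(1)$. Now \eqref{eq:key3} and Lemma~\ref{lem:rv} give
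\begin{align*}
\liminf_{k\to\infty}\delta_k/\varphi(k)\ge\eta/a=b_1.
\end{align*}
It remains to check that $\sigma_g=1$. Take $w=(1-\xi,\xi/j,\dots,\xi/j)$ with $\xi\in(0,1)$ and $g(1/j)<1$. Then $1-\xi\le G(w)<1$. A zero price would force $G(w)=1$ by Lemma~\ref{lem:dual}(a). So $w\in\mathcal W$, and we let $\xi\downarrow0$.

\emph{Lower bound for $1<\alpha\le\infty$.} Put $\tau_k=\tau(q)$. By \eqref{eq:main} and Lemma~\ref{lem:rv}, there is $c_0>0$ with $\delta_k\le\varphi(c_0k)$ for large $k$. Then \eqref{eq:key3} gives $\eta\varphi(\tau_kk/\eta)\le\varphi(c_0k)$, and Lemma~\ref{lem:rv} forces $\liminf\tau_k>0$. It therefore suffices to prove the bound along subsequences on which $\tau_k\to\tau>0$ and $G(q)\to\Gamma\ge\tau$.

Fix $N>1/c_0$. Call a letter \emph{heavy} if $q_u>N/k$ and \emph{light} otherwise. Let $h_k$ be the probability, under $Q_X$, that $X\notin A$ and $U$ is heavy. The heavy terms in \eqref{eq:key2} give $(1-r_*)h_k\varphi(k/N)\le\varphi(c_0k)$. Hence
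\begin{align}\label{eq:heavy}
\limsup_{k\to\infty}h_k\le\frac{(c_0N)^{1-\alpha}}{1-r_*},
\end{align}
and the right side tends to $0$ as $N\to\infty$.

We claim that
\begin{align}\label{eq:claim}
\Gamma\tau^{\alpha-1}\le a^\alpha\sigma_g\ \ (\alpha<\infty),\qquad
\tau\le a\sigma_g\ \ (\alpha=\infty).
\end{align}
Let $t$ attain $G(q)$, and let $\epsilon$ be its total mass on light letters. By Lemma~\ref{lem:dual}(b), $\tau_kt_u\le q_ug(t_u)$. So, by Jensen's inequality,
\begin{align*}
\tau_k\epsilon\le\sum_{u\text{ light}}q_ug(t_u)\le Ng(1/k)\to0.
\end{align*}
Form a vector $w'$ from the heavy entries of $q$ and, if $\epsilon>0$, one new entry $s=\tau_k/g'(\epsilon)$. This entry tends to $0$ because $g'(0)=\infty$, and $\epsilon$ attains $F_{\tau_k}(s)$. The heavy entries of $t$, together with $\epsilon$, form a probability vector to which Lemma~\ref{lem:dual}(c) applies. Thus
\begin{align*}
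\tau(w')\ge\tau_k,\qquad G(w')\ge G(q)-Ng(1/k).
\end{align*}
The total mass $m$ of $w'$ is at most $a+h_k+o(1)$. Since $w'/m\in\mathcal W$, homogeneity gives $G(w')\tau(w')^{\alpha-1}\le m^\alpha\sigma_g$ if $\alpha<\infty$, and $\tau(w')\le m\sigma_g$ if $\alpha=\infty$. Letting $k\to\infty$ and then $N\to\infty$ proves \eqref{eq:claim}.

Suppose $\alpha=\infty$. Let $d=q-v$, which has total mass $1-a$. We have $q_u-p_u\ge(1-r_*)d_u$ and $d_u\le q_u$. So \eqref{eq:key2} and Jensen's inequality give
\begin{align*}
\delta_k\ge(1-r_*)(1-a)\,\varphi\bigl(\tau_kk/(1-a)\bigr).
\end{align*}
By \eqref{eq:claim} and Lemma~\ref{lem:rv}, $\delta_k\ge\varphi(ck)$ for large $k$ whenever $c>\sigma_g/b_\infty$. With the upper bound, this proves \eqref{eq:sharp1}.

Finally, suppose $1<\alpha<\infty$. By Lemma~\ref{lem:rv} and the monotonicity of $\varphi$,
\begin{align*}
kF_{\tau_k}(z/k)/\varphi(k)\to\tau^{1-\alpha}z^\alpha,\qquad 0\le z\le N.
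\end{align*}
The convergence is uniform, since the functions are nondecreasing in $z$ and the limit is continuous. Put $\ell_u=(q_u^\alpha-p_u^\alpha)^{1/\alpha}$. Keeping only the light terms in \eqref{eq:key1}, of which there are at most $k$, we get
\begin{align}
\frac{G(q)\delta_k}{\varphi(k)}&\ge\tau^{1-\alpha}k^{\alpha-1}\sum_{u\text{ light}}\ell_u^\alpha-o(1)\nonumber\\
&\ge\tau^{1-\alpha}\Bigl(\sum_{u\text{ light}}\ell_u\Bigr)^\alpha-o(1),\label{eq:holder}
\end{align}
where \eqref{eq:holder} is H\"older's inequality. Let $e(x)=(1-r(x)^\alpha)^{1/\alpha}$. Each vector $(r(x),e(x))$ has unit $\alpha$-norm. Summing these vectors with weights $Q_X(x)P_{U|X}(u|x)$ and using the triangle inequality shows that
\begin{align*}
\ell_u\ge\sum_xQ_X(x)P_{U|X}(u|x)\,e(x).
\end{align*}
Since $e\le1$, and $e=0$ on $A$, the sum of $\ell_u$ over light letters is at least $ab_\alpha-h_k$. Let $k\to\infty$ and then $N\to\infty$ in \eqref{eq:holder}. By \eqref{eq:heavy} and \eqref{eq:claim},
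\begin{align*}
\liminf_{k\to\infty}\frac{\delta_k}{\varphi(k)}\ge\frac{(ab_\alpha)^\alpha}{\Gamma\tau^{\alpha-1}}\ge\frac{b_\alpha^\alpha}{\sigma_g}.
\end{align*}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{pf:sample}
Write $\gamma=\gamma_k$, $M=M_k$, $L=P_X/Q_X$ and $S(z)=Q_X(L>z)$. We show that $e^{D_{g,k}}$ and $\mathbb E\max_{i\le M}L(X_i)$ both lie in $[B/2,B]$, where
\begin{align}
B=\int_0^\infty\min\{1,S(z)/\gamma\}\,dz.
\end{align}
For $k\ge2$, the function $G$ is sublinear, monotone and symmetric, and $\max_uw_u\le G(w)\le\sum_uw_u$. Averaging over permutations gives $G(Q_U)\ge\gamma$ for every channel.

Let $z_0=\inf\{z\ge0:S(z)\le\gamma\}$ and
\begin{align*}
E=\sum_x\bigl(P_X(x)-z_0Q_X(x)\bigr)_+,
\end{align*}
so that $B=z_0+E/\gamma$. Passing $P_X\le z_0Q_X+(P_X-z_0Q_X)_+$ through any channel yields
\begin{align*}
G(P_U)\le z_0G(Q_U)+E\le B\,G(Q_U).
\end{align*}
In the other direction, let $T:\mathcal X\to[0,1]$ be the Neyman--Pearson test with $T=1$ on $\{L>z_0\}$, $T=0$ on $\{L<z_0\}$, and $\mathbb E_{Q_X}T=\gamma$. Then $\mathbb E_{P_X}T=z_0\gamma+E=\gamma B$. Set $U=1$ with probability $T(X)$, and otherwise draw $U$ uniformly from all $k$ letters. Then $G(P_U)\ge\gamma B$ and $G(Q_U)\le\gamma+(1-\gamma)\gamma\le2\gamma$. Hence $B/2\le e^{D_{g,k}}\le B$.

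The remaining comparison is the sampling estimate familiar from randomized rounding (see, e.g., \cite{BarmanF}). We have
\begin{align*}
\mathbb E\max_{i\le M}L(X_i)=\int_0^\infty\psi(S(z))\,dz,\quad\psi(s)=1-(1-s)^M.
\end{align*}
Since $M\le1/\gamma$, we have $\psi(s)\le\min\{1,s/\gamma\}$. Since $\psi$ is concave and increasing, $\psi(s)\ge\psi(\gamma)\min\{1,s/\gamma\}$. Finally, $\gamma>1/(M+1)$ gives $\psi(\gamma)\ge1-(1+1/M)^{-M}\ge1/2$.

\subsection{Proof of Theorem~\ref{thm:leak}}\label{pf:leak}
Apply Theorem~\ref{thm:sample} to each pair $(P_{X|Y=y},P_X)$, whose likelihood ratio is $W(y|x)/P_Y(y)$. It shows that $e^{\tilde{\mathcal L}_{g,k}}$ is within a factor of $2$ of
\begin{align}\label{eq:MPc}
\mathbb E\sum_y\max_{i\le M_k}W(y|X_i)=M_kP_{\mathrm c}(M_k),
\end{align}
where the $X_i$ are i.i.d.\ with law $P_X$. This proves \eqref{eq:code}.

The exponent of \eqref{eq:MPc} is found as for the probability of correct decoding above capacity~\cite{Arimoto,DueckK}. For a joint type $\pi\ll P_{XY}$, let $J(\pi)=D(\pi\|P_X\times\pi_Y)$. The following counts hold up to factors $e^{o(n)}$, uniformly in $\pi$~\cite{CK}. There are $e^{nH(\pi_Y)}$ sequences $y^n$ of type $\pi_Y$. A random codeword has joint type $\pi$ with such a sequence with probability $e^{-nJ(\pi)}$. So at least one codeword does with probability $\min\{1,e^{n(R-J(\pi))}\}$, and its likelihood is $e^{n\mathbb E_\pi\log W}$. There are polynomially many types, so the limit in \eqref{eq:rate} equals
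\begin{align*}
\max_{\pi\ll P_{XY}}\ \min_{0\le\theta\le1}\bigl\{H(\pi_Y)+\mathbb E_\pi\log W+\theta(R-J(\pi))\bigr\}.
\end{align*}
The objective is continuous, concave in $\pi$ and affine in $\theta$, so the maximum and minimum may be exchanged. For $\theta>0$, maximizing first over $\pi_{X|Y}$ and then over $\pi_Y$ by the Gibbs variational principle gives
\begin{align*}
\theta R+\log\sum_y\Bigl(\sum_xP_X(x)W(y|x)^{1/\theta}\Bigr)^\theta,
\end{align*}
which is $\theta R+(1-\theta)I^{\mathrm S}_{1/\theta}(X;Y)$. For $\theta=0$ the maximum is $\log\sum_y\max_xW(y|x)=I^{\mathrm S}_\infty(X;Y)$.

\appendices
\section{The Nonconcave Gains of Remark~\ref{rem:nonconcave}}\label{app:nonconcave}
These gains satisfy $t^\rho/2\le g(t)\le t^\rho$ and $g(1-\epsilon)\le1-\epsilon^\nu/2$. For $\epsilon\in[0,1]$, the function $t\mapsto(1-t+\epsilon t)^\nu-(1-t)^\nu$ is convex on $[0,1]$ and so is at most $t\epsilon^\nu$. It follows that
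\begin{align*}
g(t)-g((1-\epsilon)t)\le\tfrac12(\epsilon t^\rho+\epsilon^\nu t)\le2\epsilon^\nu g(t).
\end{align*}
For any channel, let $t$ attain $G(p)$, and use the guess $(1-\epsilon)t_u+\epsilon/k$ for $q=p+(q-p)$. As $g$ is increasing,
\begin{align*}
G(q)\ge(1-2\epsilon^\nu)G(p)+\eta\,g(\epsilon/k).
\end{align*}
Since $G(p)\le1$,
\begin{align}\label{eq:nc1}
e^{\delta_k}-1\ge\max_{0\le\epsilon\le1}\Bigl\{\frac\eta2\Bigl(\frac\epsilon k\Bigr)^\rho-2\epsilon^\nu\Bigr\}.
\end{align}
Now map $A$ to one letter and its complement uniformly to the other $k-1$. Then $G(p)\ge a$. A guess that puts mass $\epsilon$ on those $k-1$ letters earns at most $a(1-\epsilon^\nu/2)+(1-a)(\epsilon/(k-1))^\rho$ under $q$. Therefore
\begin{align}\label{eq:nc2}
e^{\delta_k}-1\le\max_{0\le\epsilon\le1}\Bigl\{b_\infty\Bigl(\frac\epsilon{k-1}\Bigr)^\rho-\frac{\epsilon^\nu}2\Bigr\}.
\end{align}
If $\nu\le\rho$, the right side of \eqref{eq:nc2} vanishes once $(k-1)^\rho\ge2b_\infty$. If $\nu>\rho$, the maxima in \eqref{eq:nc1} and \eqref{eq:nc2} occur at $\epsilon$ of order $k^{-\rho/(\nu-\rho)}$, and both have order $k^{-\rho\nu/(\nu-\rho)}$.

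\section{Prices for Three Concave Gains}\label{app:examples}
For $g(t)=t$, we have $\tau(w)=\max_uw_u$. A single letter is optimal in \eqref{eq:card}, and $1+\lceil b_\infty\rceil=\lceil1/a\rceil$.

For $g(t)=2t-t^2$, let $w\in\mathcal W$ have price $\tau$, and let $t$ attain $G(w)$. By Lemma~\ref{lem:dual}(b), each of the $m$ positive entries of $t$ satisfies $2w_u(1-t_u)=\tau$. Thus $m\ge2$ and
\begin{align*}
1\ge\frac\tau2\sum_{u:\,t_u>0}\frac1{1-t_u}\ge\frac\tau2\cdot\frac{m^2}{m-1}\ge2\tau.
\end{align*}
The uniform distribution on two letters has price $1/2$, so it is optimal in \eqref{eq:card}. As $g'(0)=2$, the minimum is $2+\lceil4b_\infty\rceil$.

For $g(t)=t\log(e/t)$, we have $\rho=1$ and $\varphi(s)=e^{-s}$. The uniform distribution on three letters has price $\tau_0=(\log3)/3$. For any $w\in\mathcal W$, Lemma~\ref{lem:dual}(b) gives $\sum_ue^{-\tau(w)/w_u}=1$. To prove $\sigma_g=\tau_0$, and with it \eqref{eq:three}, it is therefore enough to show that $\sum_uf(w_u)\le1$ for every probability vector, where $f(s)=e^{-\tau_0/s}$ and $f(0)=0$.

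The function $f$ is convex on $[0,\tau_0/2]$ and concave on $[\tau_0/2,1]$. So a tangent at a point of the concave part lies above $f$ on $[s_0,1]$ as soon as it does so at $s_0$. The tangent at $1/3$ is $s\log3-(\log3-1)/3$, and it passes this test with $s_0=1/20$. The tangent at $1/2$ passes it with $s_0=0$. By convexity, $f(s)\le s/50$ for $s\le1/20$. If at least three entries of $w$ exceed $1/20$, the first tangent gives $\sum_uf(w_u)\le\log3-(\log3-1)=1$. Otherwise, the second tangent gives $\sum_uf(w_u)\le2\cdot3^{-2/3}+1/50<1$.

\begin{thebibliography}{99}
\bibitem{Renyi} A.~R\'{e}nyi, ``On measures of entropy and information,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~547--561.
\bibitem{VanH} T.~van Erven and P.~Harremo\"{e}s, ``R\'{e}nyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.
\bibitem{Issa} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
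\bibitem{Saeidian} S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~12, 2023.
\bibitem{KKS} G.~R. Kurri, O.~Kosut, and L.~Sankar, ``A variational formula for infinity-R\'{e}nyi divergence with applications to information leakage,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, arXiv:2202.06040.
\bibitem{KSK} G.~R. Kurri, L.~Sankar, and O.~Kosut, ``An operational approach to information leakage via generalized gain functions,'' arXiv:2209.13862, 2022.
\bibitem{Zarrabian} M.~A. Zarrabian and P.~Sadeghi, ``An extension of the adversarial threat model in quantitative information flow,'' arXiv:2409.04108, 2024.
\bibitem{Birrell} J.~Birrell, Y.~Pantazis, P.~Dupuis, M.~A. Katsoulakis, and L.~Rey-Bellet, ``Function-space regularized R\'{e}nyi divergences,'' arXiv:2210.04974, 2022.
\bibitem{Liao} J.~Liao, O.~Kosut, L.~Sankar, and F.~P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.
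\bibitem{GrayN} R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, 1998.
\bibitem{Sibson} R.~Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, no.~2, pp.~149--160, 1969.
\bibitem{KR} M.~A. Krasnosel'skii and Ya.~B. Rutickii, \emph{Convex Functions and Orlicz Spaces}. Noordhoff, 1961.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge Univ. Press, 1987.
\bibitem{BarmanF} S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{Arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, 1973.
\bibitem{DueckK} G.~Dueck and J.~K\"{o}rner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.
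\bibitem{CK} I.~Csisz\'{a}r and J.~K\"{o}rner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
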